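# RECURSIVE CONTRACTS: A SHORT PROOF OF A CORRECTED SUFFICIENCY THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marcet and Marimon (2011) characterize optimal contracts with forward-looking constraints by a saddle-point functional equation. We give a short proof of a corrected form of this characterization, for bounded continuous returns and compact action sets, without concavity. The difficult direction, sufficiency, reduces to one inequality for directional derivatives. Suppose that a solution of the equation is continuous, convex and homogeneous in the weights, and bounded for normalized weights. If it generates a unique plan, then this plan is feasible and attains the value of that solution. Under a transversality condition the plan is optimal. The 2011 statement omits boundedness and transversality, and we show that it is false if either is left out. Both hold automatically when the solution is the planner's value function.

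## 1 Introduction

When today's constraints involve tomorrow's actions, as with limited enforcement or Ramsey taxation, the planner's value need not satisfy Bellman's equation. Marcet and Marimon (2011), henceforth MM, restore recursivity by adding to the state a vector of weights that records past multipliers. Their main results, Theorems 3 and 4, link a sequential saddle-point problem, **SPP**, to a saddle-point functional equation, **SPFE**. Theorem 3 says that the value of the former solves the latter. Theorem 4 says that a plan uniquely generated by a solution of the latter solves the former.

The difficulty lies in Theorem 4, because the functional equation imposes no promise-keeping constraint. MM describe subdifferentials through limits of gradients, pass to an auxiliary saddle-point property, and derive Kuhn–Tucker conditions. They then argue that the value function is differentiable, and finally compare plans through a long chain of inequalities.

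Our proof rests on the observation that marginal values need only be *bounded above* by the payoffs that the plan delivers. A comparison of difference quotients, repeated along the plan, gives this bound. In the coordinate directions the bound yields the forward-looking constraints. In the direction of the weights themselves it yields the value of the plan. We use no subgradients, differentiability theorem or separation theorem, and no result of MM.

**Theorem 4 of MM is false as printed**, so we prove it with two additional hypotheses. The first is the bound that MM impose on value functions in their Section 5. The second is a transversality condition. Neither can be dropped. Moreover, for a bounded solution that generates a unique plan from every state with nonzero weights, the conclusion holds at all these states if and only if the transversality condition does. The rest of the generality is kept: both types of constraint, an endogenous state, general Markov shocks, zero weights and non-unique multipliers. We do not assume concavity, interiority or the existence of an optimal plan. Theorem 3 needs no change.

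Section 2 states the problems, Section 3 gives the counterexamples, and Section 4 contains the proofs. Earlier work is discussed in Section 5.

## 2 The sequential and recursive saddle-point problems

### 2.1 Basic structure

The shock $s_t\in S$ is Markov and $\beta\in(0,1)$. In state $(x,s)\in X\times S$ the planner chooses an action in
$$A(x,s)=\{a\in A: p(x,a,s)\ge0\},$$
and the next endogenous state is $x'=\ell(x,a,s')$. The sets $X$, $A$ and $S$ lie in Euclidean spaces. The returns $h_0(x,a,s)$ and $h_1(x,a,s)$ take values in $R^{l+1}$, with coordinates $j=0,\dots,l$. Products of vectors are inner products, and $\|\mu\|=\sum_j|\mu^j|$. Throughout we use the following consequence of MM's basic assumptions A1–A4.

**A.** Each $A(x,s)$ is compact. The functions $\ell,h_0,h_1$ are measurable, and continuous in $a$. There is a constant $H$ such that $|h_i^j|\le H$.

A *plan* $\mathbf a$ from $(x,s)$ chooses $a_t\in A(x_t,s_t)$ as a measurable function of the history of shocks. Conditional expectations are computed from the transition kernel, and relations between random variables hold almost surely. Like MM, we take it that solutions and saddle points, when they exist at every state, can be selected measurably along histories. This is no restriction if $S$ is countable.

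Coordinates $j\le k$ have an infinite horizon and the others a one-period horizon. Let $\Pi$ be the projection that sets the coordinates $j>k$ to zero. Write $h_{i,t}=h_i(x_t,a_t,s_t)$, and define the *individual values* and the *constraint slacks* of a plan by
$$v_t(\mathbf a)=h_{0,t}+\Pi\,\mathrm E_t\sum_{n\ge1}\beta^nh_{0,t+n},\qquad g_t(\mathbf a)=h_{1,t}+\beta\,\mathrm E_tv_{t+1}(\mathbf a).$$
Since $v_t=h_{0,t}+\beta\Pi\,\mathrm E_tv_{t+1}$, any vectors $\mu,\gamma$ known at date $t$ satisfy
$$\mu v_t+\gamma g_t=\mu h_{0,t}+\gamma h_{1,t}+\beta\,\mathrm E_t\big[(\Pi\mu+\gamma)v_{t+1}\big].\tag{1}$$
The vector $\Pi\mu+\gamma$ is MM's $\varphi(\mu,\gamma)$.

### 2.2 The sequential problems

Let $\mathcal B(x,s)$ be the set of *feasible* plans, those with $g_t\ge0$ for all $t\ge0$. Let $\mathcal B'(x,s)$ be the set of plans with $g_t\ge0$ for all $t\ge1$. For weights $\mu\in R^{l+1}_+$, the planner's problem is
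$$\mathbf{PP}_\mu\qquad V(x,\mu,s)=\sup_{\mathbf a\in\mathcal B(x,s)}\mu v_0(\mathbf a).$$
Put $\Lambda(\mathbf a,\gamma)=\mu v_0(\mathbf a)+\gamma g_0(\mathbf a)$. A pair $(\mathbf a^*,\gamma^*)\in\mathcal B'(x,s)\times R^{l+1}_+$ solves the saddle-point problem if
$$\mathbf{SPP}_\mu\qquad\Lambda(\mathbf a,\gamma^*)\le\Lambda(\mathbf a^*,\gamma^*)\le\Lambda(\mathbf a^*,\gamma)\quad\text{for all }\mathbf a\in\mathcal B'(x,s),\ \gamma\ge0.$$
The second inequality forces $g_0(\mathbf a^*)\ge0$ and $\gamma^*g_0(\mathbf a^*)=0$. The first then gives $\mu v_0(\mathbf a)\le\Lambda(\mathbf a,\gamma^*)\le\mu v_0(\mathbf a^*)$ for every feasible $\mathbf a$. Hence, for any solution of $\mathbf{SPP}_\mu$,
$$\mathbf a^*\text{ solves }\mathbf{PP}_\mu\quad\text{and}\quad\Lambda(\mathbf a^*,\gamma^*)=V(x,\mu,s).\tag{2}$$

### 2.3 The functional equation

Given a function $W(x,\mu,s)$ and a state $(x,s)$, let
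$$L_W(a,\mu,\gamma)=\mu h_0(x,a,s)+\gamma h_1(x,a,s)+\beta\,\mathrm E\big[W(\ell(x,a,s'),\Pi\mu+\gamma,s')\mid s\big].$$
The function $W$ satisfies **SPFE** if, at every $(x,\mu,s)$, $L_W$ has a saddle point in $(a,\gamma)$ with value $W(x,\mu,s)$. That is, there are $a^*\in A(x,s)$ and $\gamma^*\ge0$ such that
$$\mathbf{SPFE}\qquad L_W(a,\mu,\gamma^*)\le W(x,\mu,s)\le L_W(a^*,\mu,\gamma)\quad\text{for all }a\in A(x,s),\ \gamma\ge0.\tag{3}$$
Call $\gamma^*$ a *saddle multiplier* if it satisfies the left inequality, and $a^*$ a *saddle action* if it satisfies the right one. The saddle points are exactly the pairs formed by one of each.

A path $(\mathbf a^*,\boldsymbol\gamma^*)$ is *generated* by $W$ from $(x,\mu,s)$ if each $(a_t^*,\gamma_t^*)$ is a saddle point at $(x_t^*,\mu_t^*,s_t)$, where
$$(x_0^*,\mu_0^*,s_0)=(x,\mu,s),\qquad x^*_{t+1}=\ell(x_t^*,a_t^*,s_{t+1}),\qquad\mu^*_{t+1}=\Pi\mu_t^*+\gamma_t^*.$$
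The plan $\mathbf a^*$ is *uniquely determined* if this rule leaves no choice of action: $a_t^*$ is the only saddle action at $(x_t^*,\mu_t^*,s_t)$ for every $t$. The multipliers need not be unique.

The continuation of a plan in $\mathcal B'(x,s)$ is feasible from $(x_1,s_1)$. Therefore (1) shows that
$$W\ge V\quad\Longrightarrow\quad\Lambda(\mathbf a,\gamma)\le L_W(a_0,\mu,\gamma)\quad\text{for all }\mathbf a\in\mathcal B'(x,s),\ \gamma\ge0.\tag{4}$$

## 3 Two examples

Theorem 4 of MM concerns any solution $W$ of **SPFE** that is continuous in $(x,\mu)$, and convex and homogeneous of degree one in $\mu$. It asserts that $(\mathbf a^*,\gamma_0^*)$ solves $\mathbf{SPP}_\mu$ whenever the generated plan is uniquely determined. This fails in two ways in the following economy.

Let $X=\{1\}$, $\ell=x$, $p=1$, $A=[-1,1]$ and $k=l=0$, with
$$h_0=2a-a^2,\qquad h_1=-a,\qquad\beta=2/5.$$
The shock is a payoff-irrelevant clock: $S=\{\beta^{-n}:n\ge0\}$ and $s'=s/\beta$. The constant plan $a_t=1/4$ has slack $1/24$ and value $35\mu/48$. All of MM's assumptions A1–A7 hold, as does their strict concavity assumption A6s.

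### 3.1 A generated plan that is not optimal

Take $W=0$. Then $L_W=\mu(2a-a^2)-\gamma a$, and
$$L_W(a,\mu,2\mu)=-\mu a^2\le0=L_W(0,\mu,\gamma).$$
So $W$ satisfies **SPFE**. For $\mu>0$ the only saddle point is $(0,2\mu)$. The generated plan is therefore uniquely determined, and it is $a_t^*=0$. This plan is worse than $a_t=1/4$, so by (2) it is not part of a solution to $\mathbf{SPP}_\mu$. The discounted weights explode: $\beta^t\mu_t^*=(6/5)^t\mu$.

The step of MM's proof that fails is their inequality (36). It evaluates the constraint of a competing plan $\tilde{\mathbf a}$ at the continuation values given by $W$, rather than at the plan's own. Here it would require $-\tilde a_1\ge0$.

### 3.2 A generated plan that is not feasible

Take $W=\mu(5/3+s)$, which exceeds $V$ because $h_0\le1$. Then
$$L_W=\mu\,(2a-a^2+2/3+s)+\gamma\,(2/3+s-a).$$
The coefficient of $\gamma$ is positive. So $(1,0)$ is a saddle point with value $W$, and it is the only one when $\mu>0$. The weights stay constant, but the generated plan $a_t^*=1$ has slack $-1/3$. This time the trouble is that $W$ is unbounded in $s$.

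## 4 The relationship between $\mathbf{SPP}_\mu$ and SPFE

### 4.1 Necessity

The first result is Theorem 3 of MM. The idea, reoptimizing from date one with the updated weights, is theirs. We only arrange it as a single chain.

**Theorem 1 ($\mathbf{SPP}_\mu\Longrightarrow$ SPFE).** Assume **A**, and that $\mathbf{SPP}_\mu$ has a solution at every $(x,\mu,s)$. Then $V$ satisfies **SPFE**. If $(\mathbf a^*,\gamma^*)$ is a solution at $(x,\mu,s)$, then $(a_0^*,\gamma^*)$ is a saddle point of $L_V$ there.

**Proof:** By (2), optimal plans exist at every state. Given $a\in A(x,s)$, let $\mathbf a^+\in\mathcal B'(x,s)$ start with $a$ and continue optimally for the weights $\Pi\mu+\gamma^*$. By (1), $\mathbf{SPP}_\mu$ and (4), for every $\gamma\ge0$,
$$L_V(a,\mu,\gamma^*)=\Lambda(\mathbf a^+,\gamma^*)\le\Lambda(\mathbf a^*,\gamma^*)\le\Lambda(\mathbf a^*,\gamma)\le L_V(a_0^*,\mu,\gamma).$$
The middle term is $V(x,\mu,s)$, so this is (3). ■

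### 4.2 Sufficiency

As in MM's Section 5, let $\mathcal M_b$ be the space of measurable functions $W$ that are continuous in $(x,\mu)$, convex and homogeneous of degree one in $\mu$, and satisfy $|W(x,\mu,s)|\le M\|\mu\|$ for some constant $M$. The bound excludes the example of Section 3.2. The following transversality condition excludes that of Section 3.1.

**TC.** For every $(x,\mu,s)$ and every $\mathbf a\in\mathcal B(x,s)$, saddle multipliers $\gamma_t$ at $(x_t,\mu_t,s_t)$ can be chosen, with $\mu_0=\mu$ and $\mu_{t+1}=\Pi\mu_t+\gamma_t$, so that
$$\liminf_{t\to\infty}\ \beta^t\,\mathrm E_0\big[\big(\mu_tv_t(\mathbf a)-W(x_t,\mu_t,s_t)\big)^+\big]=0.$$

For $W\in\mathcal M_b$ it is enough that $\beta^t\mathrm E_0\|\mu_t\|\to0$ along these plans. When the solution is $W=V$, both the bound and **TC** are automatic.

**Theorem 2 (SPFE $\Longrightarrow\mathbf{SPP}_\mu$).** Assume **A**, and let $W\in\mathcal M_b$ satisfy **SPFE**. Let $(\mathbf a^*,\boldsymbol\gamma^*)$ be generated by $W$ from $(x,\mu,s)$, with $\mathbf a^*$ uniquely determined. Then:

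*i)* $\mathbf a^*$ is feasible and $\mu v_0(\mathbf a^*)=W(x,\mu,s)$;

*ii)* if **TC** holds, then $(\mathbf a^*,\gamma_0^*)$ solves $\mathbf{SPP}_\mu$ and $\mathbf a^*$ solves $\mathbf{PP}_\mu$ at $(x,s)$.

Each part rests on one lemma. From now on $W\in\mathcal M_b$ satisfies **SPFE** and $L=L_W$. When $(x,s)$ is fixed we write $W(\mu)$. The function $L$ is convex in $(\mu,\gamma)$, and it is continuous in $(a,\mu,\gamma)$ by dominated convergence.

We first check that the slopes of $W$ are bounded. Let $\mu,d\ge0$. Convexity and homogeneity give $W(\mu+d)-W(\mu)\le W(d)\le M\|d\|$. If $a$ is a saddle action at $\mu$ and $\gamma$ is a saddle multiplier at $\mu+d$, then
$$W(\mu+d)\ge L(a,\mu+d,\gamma)=L(a,\mu,\gamma+\Pi d)+dh_0-(\Pi d)h_1\ge W(\mu)-2H\|d\|.$$
Comparing any two weight vectors with their coordinatewise minimum, we see that $W$ is Lipschitz in $\mu$ with constant $K=\max\{M,2H\}$.

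Call $d\in R^{l+1}$ *admissible* at $\mu$ if $\mu+d\ge0$. For such $d$ the one-sided derivative
$$D(x,\mu,s;d)=\lim_{\varepsilon\downarrow0}\frac{W(x,\mu+\varepsilon d,s)-W(x,\mu,s)}{\varepsilon}$$
exists by convexity, and the quotients are at most $K\|d\|$ in absolute value. If $d$ is admissible at $\mu$ and $\gamma,c\ge0$, then $\Pi d+c$ is admissible at $\Pi\mu+\gamma$.

**Lemma 1 (Envelope inequality).** Suppose that $a^*$ is the only saddle action at $(x,\mu,s)$, and let $\gamma^*$ be any saddle multiplier there. Put $x'=\ell(x,a^*,s')$ and $\mu'=\Pi\mu+\gamma^*$. For every admissible $d$ and every $c\ge0$,
$$D(x,\mu,s;d)\le d\,h_0(x,a^*,s)+c\,h_1(x,a^*,s)+\beta\,\mathrm E\big[D(x',\mu',s';\Pi d+c)\mid s\big].\tag{5}$$

**Proof:** For $0<\varepsilon\le1$, let $a_\varepsilon$ be a saddle action at $\mu+\varepsilon d$, so that
$$W(\mu+\varepsilon d)\le L(a_\varepsilon,\mu+\varepsilon d,\gamma)\quad\text{for all }\gamma\ge0.\tag{6}$$
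Passing to the limit in (6) shows that every limit point of $a_\varepsilon$, as $\varepsilon\downarrow0$, is a saddle action at $\mu$. By compactness and uniqueness, $a_\varepsilon\to a^*$.

Now combine (6) with $W(\mu)\ge L(a_\varepsilon,\mu,\gamma^*)$, and then use the convexity of $L$. For $0<\varepsilon\le\delta\le1$,
$$
\begin{aligned}
\frac{W(\mu+\varepsilon d)-W(\mu)}{\varepsilon}
&\le\frac{L(a_\varepsilon,\mu+\varepsilon d,\gamma^*+\varepsilon c)-L(a_\varepsilon,\mu,\gamma^*)}{\varepsilon}\\
&\le\frac{L(a_\varepsilon,\mu+\delta d,\gamma^*+\delta c)-L(a_\varepsilon,\mu,\gamma^*)}{\delta}.
\end{aligned}
$$
Let $\varepsilon\downarrow0$ with $\delta$ fixed. The left side tends to $D(x,\mu,s;d)$, and $a^*$ replaces $a_\varepsilon$ in the last quotient. As $\delta\downarrow0$, that quotient tends to the right side of (5) by dominated convergence. ■

**Lemma 2.** **TC** holds if and only if $W\ge V$.

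**Proof:** Take a feasible plan, with saddle multipliers and weights along it as in **TC**. Put $W_t=W(x_t,\mu_t,s_t)$ and $\Delta_t=\mu_tv_t-W_t$. By (1) and $\gamma_tg_t\ge0$, and by (3), respectively,
$$
\begin{aligned}
\mu_tv_t&\le\mu_th_{0,t}+\gamma_th_{1,t}+\beta\,\mathrm E_t[\mu_{t+1}v_{t+1}],\\
W_t&\ge\mu_th_{0,t}+\gamma_th_{1,t}+\beta\,\mathrm E_tW_{t+1}.
\end{aligned}
$$
Subtracting gives $\Delta_t\le\beta\,\mathrm E_t\Delta_{t+1}$, and hence $\Delta_0^+\le\beta^t\,\mathrm E_0\Delta_t^+$. Under **TC** it follows that $\Delta_0\le0$ for every feasible plan, which means $W\ge V$. Conversely, if $W\ge V$ then $\Delta_t\le0$ for all $t$, because continuations of feasible plans are feasible. ■

**Proof (Theorem 2):** *i)* Evaluate $h_{i,t}$, $v_t$ and $g_t$ along $\mathbf a^*$, and write $D_t(d)=D(x_t^*,\mu_t^*,s_t;d)$. With $c=0$, inequality (5) reads
$$D_t(d)\le d\,h_{0,t}+\beta\,\mathrm E_tD_{t+1}(\Pi d).$$
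Iterate it, using $\Pi^2=\Pi$. After $n$ steps the remainder is at most $\beta^nK\|d\|$. Therefore
$$D_t(d)\le d\,v_t\quad\text{for every }d\text{ admissible at }\mu_t^*.\tag{7}$$
Next apply (5) with $d=0$ and $c=e_j$, the $j$-th unit vector, and then apply (7) at date $t+1$:
$$0\le h^j_{1,t}+\beta\,\mathrm E_tD_{t+1}(e_j)\le h^j_{1,t}+\beta\,\mathrm E_tv^j_{t+1}=g_t^j.$$
So $\mathbf a^*$ is feasible. Homogeneity gives $D_0(\pm\mu)=\pm W(x,\mu,s)$. Taking $d=\pm\mu$ in (7), we obtain $W(x,\mu,s)=\mu v_0(\mathbf a^*)$.

*ii)* By Lemma 2, $W\ge V$. For all $\mathbf a\in\mathcal B'(x,s)$ and $\gamma\ge0$, (4), (3) and part *i)* give
$$\Lambda(\mathbf a,\gamma_0^*)\le L(a_0,\mu,\gamma_0^*)\le W(x,\mu,s)=\mu v_0(\mathbf a^*)\le\Lambda(\mathbf a^*,\gamma).$$
The choice $(\mathbf a,\gamma)=(\mathbf a^*,\gamma_0^*)$ shows that $W(x,\mu,s)=\Lambda(\mathbf a^*,\gamma_0^*)$. Thus $(\mathbf a^*,\gamma_0^*)$ solves $\mathbf{SPP}_\mu$, and $\mathbf a^*$ solves $\mathbf{PP}_\mu$ by (2). ■

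The tails of the generated path inherit the hypotheses. Under **TC** they therefore solve the continuation problems at $(x_t^*,\mu_t^*,s_t)$.

The first corollary gives the sense in which **TC** cannot be weakened.

**Corollary 2.1.** Assume **A**. Let $W\in\mathcal M_b$ satisfy **SPFE** and generate a uniquely determined plan from every state with $\mu\ne0$. The following are equivalent:

*a)* from every such state, the generated pairs $(\mathbf a^*,\gamma_0^*)$ solve $\mathbf{SPP}_\mu$;

*b)* $W=V$;

*c)* **TC** holds.

**Proof:** Under *a)*, (2) and Theorem 2 *i)* give $V=\mu v_0(\mathbf a^*)=W$ for $\mu\ne0$. At $\mu=0$ both functions vanish, since feasible plans exist. Lemma 2 gives *b)* $\Rightarrow$ *c)*, and Theorem 2 *ii)* gives *c)* $\Rightarrow$ *a)*. ■

Differentiability, which is a step in MM's argument, now follows at positive weights as a by-product.

**Corollary 2.2 (Individual values).** Under the hypotheses of Theorem 2 *i)*, if every coordinate of $\mu$ is positive, then $W(x,\cdot,s)$ is differentiable at $\mu$ with gradient $v_0(\mathbf a^*)$.

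**Proof:** For small $d$, both $d$ and $-d$ are admissible. Convexity and (7) give $dv_0\le-D_0(-d)\le D_0(d)\le dv_0$. A convex function whose directional derivative at an interior point is linear is differentiable there (Rockafellar, 1970, Theorem 25.2). ■

## 5 Related work

The framework and the two implications are due to MM. A revised version of their paper was published as Marcet and Marimon (2019). Our theorem numbers and counterexamples refer to the 2011 text. We have not checked the examples against the published statements and make no claim about those.

Messner and Pavoni (2004) showed that generated plans can be infeasible or suboptimal when they are not unique. Cole and Kubler (2012), Marimon, Messner and Pavoni (2011), and Marimon and Werner (2021) treat that case, which we do not. The last two papers are the closest to ours. Marimon, Messner and Pavoni already use one-sided derivatives in the weights as individual values, and they sketch a proof that falls back on that of MM's Theorem 4. Marimon and Werner establish an envelope theorem without differentiability and use it to select subgradients consistently over time. Under uniqueness, our argument needs neither an exact envelope formula nor such a selection. The inequality (5) suffices, and since it is proved by perturbing one fixed multiplier, it needs no compactness of the set of multipliers.

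The comparison of difference quotients in Lemma 1 is the classical one of Danskin (1967). See Milgrom and Segal (2002, Theorem 5) for an envelope theorem for saddle points. The iteration of bounded promises in (7) is in the spirit of self-generation in Abreu, Pearce and Stacchetti (1990). Lemma 2 adapts the usual verification argument, which also requires a limit condition along all feasible plans (Stokey, Lucas and Prescott, 1989, Theorem 4.3). Our contribution is to combine these ideas so that (5) yields both feasibility and the value of the plan.

Messner, Pavoni and Sleet (2011) and Pavoni, Sleet and Messner (2018) take another route. They decompose the dual of the full infinite-horizon problem, and relate it to the primal problem when the corresponding Lagrangian has a saddle point. If one already knows that $W=V$ and that the sequential problems have saddle points, then necessity and uniqueness quickly identify the generated plan as the optimum. Theorem 2 does not presuppose such a saddle point. It constructs one.

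It is known that Bellman operators with incentive constraints can have several fixed points and that the largest is the relevant one; see Rustichini (1998). Shen, Kübler and Zhou (2026) identify the dual value with the largest solution, in a suitable space, of the inf-sup equation. They and Bloise and Siconolfi (2022) handle non-convex problems by randomization. Section 3.1 shows that a smaller solution can satisfy every hypothesis of MM's Theorem 4.

## 6 Concluding remarks

For bounded solutions of the functional equation, the two hypotheses of the sufficiency theorem have separate roles. Uniqueness of the action makes the generated plan deliver at least the marginal values of $W$, and so makes it feasible. Transversality ensures that no feasible plan does better.

By Lemma 2, transversality can be checked without following the multipliers. Start from $W^{(0)}=H\|\mu\|/(1-\beta)\ge V$, and suppose that the iterates $W^{(n+1)}=\inf_\gamma\sup_aL_{W^{(n)}}$ are well defined. If $W^{(n)}\ge V$, then (4) gives $\mu v_0(\mathbf a)\le\Lambda(\mathbf a,\gamma)\le L_{W^{(n)}}(a_0,\mu,\gamma)$ for every feasible $\mathbf a$ and every $\gamma\ge0$. Hence $W^{(n+1)}\ge V$. A solution of **SPFE** in $\mathcal M_b$ obtained as the pointwise limit of these iterates therefore satisfies **TC**.
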